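# Perfect Tracking of a Time-Varying Optimum in Noise: A Zero-Entropy Criterion and the Price of Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies which time-varying optima can be tracked perfectly by extremum seeking (ES) when the cost is measured in white noise of level $\sigma>0$. The deciding quantity is the entropy rate $h$ of the optimum's trajectory. First, one randomized controller matches the expected long-run cost of every admissible zero-entropy input, on every plant with bounded output and fading memory. It knows only a compact convex input set and a speed limit, and obeys both. Second, for continuous static maps on that set with a constant optimal value and a unique, stationary, Lipschitz minimizer, the tracking error can be driven to zero in mean square if and only if $h=0$. Third, for quadratic maps on $\mathbb R^n$ with an unknown constant Hessian, a bounded minimizer and a bounded drifting optimal value, the minimax expected long-run excess cost at entropy rate $h$ is exactly $\sigma\sqrt{2nh}$. One controller, with no speed limit, attains this value knowing only $n$. The controllers are existence constructions, and no convergence rate is claimed.

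## I. Introduction

Extremum seeking optimizes a plant using only measurements of its cost [3]. In energy conversion and process control, the optimum moves with the environment and the measurements are noisy. These two features conflict. Exact convergence requires the probing to fade, while following a moving optimum through noise appears to require persistent probing.

One line of work assumes structure in the time variation. Internal-model designs use known drift dynamics [4], [5]. Other designs tune a constant parameter of a plant whose steady state is periodic or time-varying [6], [7]. Without such structure, fast probing gives convergence to a neighborhood of the optimum [8], [9]. Yilmaz, Diagne and Krstic removed this residual error for noise-free static maps by letting gains and frequencies grow without bound [1], [2]. In the presence of noise they suggest capping the growth, which gives up exactness. This raises the question of when exactness must be given up, and at what cost.

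The closest answers come from bandit optimization. Vanishing average regret is possible when the total variation of the cost is sublinear in time [10], which excludes persistent motion. Min and Russo [11] bound the regret of a Bayesian learner, which knows the law of its environment, by a multiple of the square root of the entropy rate of the optimal action. They also give a lower bound for a family of bandit problems. The square-root form of our bound is therefore due to them. For Gaussian-process costs, Bardou and Thiran [12] show that a continuous part in the temporal spectral density forces linear regret, while purely atomic spectra allow sublinear regret under mild conditions. Zero entropy also underlies Furstenberg's perfect filtering theorem [13], in which observation is passive.

This paper adds three things.

1. Zero entropy suffices with **no knowledge of the law** of the environment, at bounded input speed, for nonconvex costs, and through unknown fading-memory dynamics (Theorem 1).
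2. For static maps with constant optimal value, zero entropy is necessary for **every** stationary Lipschitz optimum (Theorem 2). An optimum with positive Kolmogorov–Sinai entropy cannot be tracked perfectly, however slowly it moves and however well its model is known.
3. For quadratic maps with drifting optimal value, the minimax price of entropy is found **with its exact constant**, for all $n$, $\sigma$ and $h$ (Theorems 3 and 4).

Convergence here is in the mean, which is weaker than the noise-free convergence considered in [1].

The designs use exponential weights [14], [15], batching against memory [16], a bandit that selects among bandit algorithms [17], spherical gradient estimates [18], and quadratic surrogate losses as in [19]. The converses use Shannon's random coding argument and a variant of the van Trees inequality [20], applied to a smoothed form of the chaotic waveform in [21].

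Section II defines the entropy rate, and Section III states the problem. Sections IV and V treat zero entropy. Sections VI and VII treat positive entropy, and Section VIII concludes.

*Notation:* $|\cdot|$ is the Euclidean or induced norm, or the cardinality of a set. We write $\langle f\rangle_T=\frac1T\int_0^Tf(t)\,dt$ and $s_+=\max(s,0)$. All bounds and moduli imposed on random objects are deterministic.

## II. Preliminaries

We use the following guarantee for the algorithm Exp4 [14], [15, Theorem 4.2].

**Lemma 1.** *In each of $m$ rounds, a loss in $[-B,B]$ is assigned to each letter of a finite alphabet $\mathcal A$. The losses may be random and depend on the past, but not on the learner's current draw. The learner selects one letter and sees only its loss. Given a set of words $\mathcal E\subset\mathcal A^m$, the expected total loss of Exp4 exceeds that of any word in $\mathcal E$ by at most $2B\sqrt{2m|\mathcal A|\ln|\mathcal E|}$.*

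The next definition follows Ziv's rate–distortion theory for individual sequences [22].

**Definition 1.** Let $x$ be a bounded measurable signal on $[0,\infty)$, deterministic or random. A *codebook* of length $\tau\in\mathbb N$ is a finite set $\mathcal C$ of bounded measurable functions on $[0,\tau]$. Its *rate* is $\tau^{-1}\ln|\mathcal C|$, and its *distortion* is

$$
\limsup_{K\to\infty}\frac1K\sum_{k<K}\mathbb E\,d_k,\qquad d_k=\min_{c\in\mathcal C}\big\langle|x(k\tau+\cdot)-c|^2\big\rangle_\tau .
$$

Let $R_x(\varepsilon)$ be the infimum of the rates of codebooks with distortion below $\varepsilon$. The *entropy rate* of $x$ is $h(x)=\sup_{\varepsilon>0}R_x(\varepsilon)$.

Concatenating codewords replaces $\tau$ by any multiple without increasing rate or distortion. By density in $L^2$, the codewords can be taken to be step functions with rational data.

If $x$ is a continuous output of a flow on a compact metric space, spanning sets of the flow give codebooks. Hence $h(x)$ is at most the topological entropy of the flow. All periodic and almost periodic signals therefore have $h=0$, including the example in [1]. So do the outputs of some mixing systems, such as horocycle flows. For stationary Lipschitz signals, $h=0$ is equivalent to zero Kolmogorov–Sinai entropy (Lemma 3 in the Appendix).

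## III. Problem Statement

A causal plant maps an input $\theta(\cdot)$ in $\mathbb R^n$ to a cost $y(t)=J_t[\theta]$. We measure

$$
dY(t)=y(t)\,dt+\sigma\,dW(t),\qquad \sigma>0, \tag{1}
$$

where $W$ is a standard Brownian motion. A *controller* computes $\theta(t)$ as a progressively measurable function of $Y|_{[0,t]}$ and a random seed. Its input is bounded on each finite horizon. The plant may be random. The plant, the seed and $W$ are independent.

In Sections IV and V, $\mathcal U\subset\mathbb R^n$ is compact and convex, $V>0$, and $\mathcal X$ is the set of $V$-Lipschitz signals $[0,\infty)\to\mathcal U$. Each result names the assumptions that it uses.

**Assumption 1.** $J_t[\theta]$ is jointly measurable, and $|J_t[\theta]|\le M$ on $\mathcal X$ for some $M>0$. For every $\varepsilon>0$ there are $\ell,\delta>0$ such that $|J_t[\theta]-J_t[\theta']|\le\varepsilon$ whenever $t\ge\ell$ and $\theta,\theta'\in\mathcal X$ differ by at most $\delta$ on $[t-\ell,t]$.

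**Assumption 2.** The plant is deterministic and is driven by a bounded Lipschitz signal $\zeta$ in the following sense. For every $\varepsilon>0$ there are $\ell,\delta>0$ such that $|J_t[\theta]-J_{t'}[\theta']|\le\varepsilon$ whenever $t,t'\ge\ell$, $\theta,\theta'\in\mathcal X$, and

$$
|\theta(t-s)-\theta'(t'-s)|\le\delta,\qquad|\zeta(t-s)-\zeta(t'-s)|\le\delta,\qquad s\in[0,\ell].
$$

**Assumption 3.** $y=J(\theta,\zeta(t))$, where $\zeta$ is measurable with values in a compact metric space $\mathcal Z$ and $J$ is continuous on $\mathcal U\times\mathcal Z$. Each $J(\cdot,z)$ has a unique minimizer $\pi(z)$, and $\theta^*=\pi(\zeta)\in\mathcal X$.

**Assumption 4.** $y=J(\theta,t)$, where $J$ is measurable and $C^2$ in $\theta\in\mathbb R^n$. There are a constant matrix $H\succ0$ and $\chi\ge1$ with $H\preceq\nabla_\theta^2J\preceq\chi H$. The minimizer $\theta^*(t)$ and the minimum value are bounded.

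Assumption 1 is fading memory in the spirit of [23]. Assumptions 1 and 2 hold for systems $\dot z=f(z,\theta,\zeta)$ with a continuous cost that are incrementally input-to-state stable in $(\theta,\zeta)$ on a compact invariant set. Constant delays are allowed, and $\zeta$ need not be slower than the plant.

For static maps, $y^*(t)$ denotes the minimum value. Assumption 3 implies Assumption 1. It also makes $\pi$ continuous, so by compactness each $\varepsilon>0$ admits a constant $c_\varepsilon$ with

$$
|\theta-\theta^*|^2\le\varepsilon+c_\varepsilon(y-y^*),\qquad (y-y^*)^2\le\varepsilon+c_\varepsilon|\theta-\theta^*|^2. \tag{2}
$$

In the converse results, (1) is understood in the weak sense. Let $\mathbb Q$ be the law under which $Y/\sigma$ is a Brownian motion independent of the plant and the seed. By Girsanov's theorem, the closed-loop law on $[0,T]$ has $\mathbb Q$-density

$$
\Lambda_T=\exp\Big(\frac1{\sigma^2}\int_0^Ty\,dY-\frac1{2\sigma^2}\int_0^Ty^2dt\Big). \tag{3}
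$$

Our controllers are assembled from *routines*. A routine acts on one block of integer length. It uses fresh randomness, the measurement increments of that block, and the input value at its start. Lemma 2 in the Appendix gives a *supervisor* that performs asymptotically as well as each routine in a countable list.

## IV. Universal ES Design

This section shows that a speed-limited controller can learn any zero-entropy motion without a model.

**Theorem 1.** *There is a controller, depending only on $\mathcal U$ and $V$, whose input lies in $\mathcal X$ and which has the following properties for every $\sigma>0$ and every plant satisfying Assumption 1.*

*(a) Let $x\in\mathcal X$ have $h(x)=0$. It may be random, provided that the pair formed by $x$ and the plant is independent of the noise and the seed. Then*

$$
\limsup_{T\to\infty}\mathbb E\big\langle J_t[\theta]-J_t[x]\big\rangle_T\le0 .
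$$

*(b) If Assumption 2 also holds and $h(\zeta)=0$, then the controller matches the best input chosen with hindsight:*

$$
\lim_{T\to\infty}\Big(\mathbb E\langle J_t[\theta]\rangle_T-\inf_{x\in\mathcal X}\langle J_t[x]\rangle_T\Big)=0 .
$$

*Proof.* Both parts are proved together.

**Step 1: The routines.** Put $\ell_0=\operatorname{diam}(\mathcal U)/V$. For each integer $L>\ell_0$, let $\mathcal P_L$ be the set of $V$-Lipschitz paths $[0,L]\to\mathcal U$. It is compact in the uniform norm. Fix a countable dense subset.

A routine is specified by $L$, a finite alphabet $\mathcal A$ from that subset, a set of words $\mathcal E\subset\mathcal A^m$, and an integer $B$. Its block has length $\tau=mL$ and consists of $m$ segments.

To play a letter $\alpha$ on a segment, the input moves linearly to $\alpha(\ell_0)$ in time $\ell_0$ and then follows $\alpha$. The loss of the letter is the increment of $Y$ over the segment, divided by $L$ and clipped to $[-B,B]$. Letters are selected by Exp4.

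There are countably many routines. The controller is their supervisor, started at a fixed $\theta_0\in\mathcal U$. Its input lies in $\mathcal X$.

**Step 2: Removal of the plant memory.** Fix $\varepsilon>0$. Take $\ell,\delta$ from Assumption 1 in case (a) and from Assumption 2 in case (b). Choose $B\ge M$ and $L>\ell_0+\ell$ with

$$
2M(\ell_0+\ell)/L\le\varepsilon,\qquad\sigma/\sqrt L\le\varepsilon .
$$

Let $\mathcal A$ be a $\delta/2$-net of $\mathcal P_L$. Condition on the plant and on $x$.

Let $\Phi_p(\alpha)$ be the average cost on segment $p$, that is, on $[pL,(p+1)L]$, of the input that follows $\alpha$ there and is extended by constants. Fading memory gives the following fact.

> $(\ast)$ If an input in $\mathcal X$ is within $\delta$ of $\alpha$ during the last $L-\ell_0$ time units of segment $p$, then its average cost on that segment is within $2\varepsilon$ of $\Phi_p(\alpha)$.

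The clipped loss differs from the average cost by at most the modulus of the averaged noise, whose mean is at most $\varepsilon$. Whatever the earlier input, the expected loss of $\alpha$ is thus at most $\Phi_p(\alpha)+3\varepsilon$. By Lemma 1, for every $e\in\mathcal E$, the expected average cost of the routine on block $k$ is at most

$$
\frac1m\sum_{i=0}^{m-1}\Phi_{km+i}(e_i)+4\varepsilon+2B\sqrt{2|\mathcal A|L\,\tau^{-1}\ln|\mathcal E|}. \tag{4}
$$

**Step 3: Good letters.** We define a signal $z$, a set $\mathcal K$ containing all its segments, a benchmark $b_p$, and a letter $\alpha(w)$ for each $w\in\mathcal K$. They will satisfy

$$
\sup_{[0,L]}|z(pL+\cdot)-w|\le\delta/2\quad\Longrightarrow\quad\Phi_p(\alpha(w))\le b_p+6\varepsilon. \tag{5}
$$

*Case (a).* Let $z=x$ and $\mathcal K=\mathcal P_L$. Let $b_p$ be the average cost of $x$ on segment $p$, and let $\alpha(w)$ be a letter within $\delta/2$ of $w$. Then $(\ast)$ gives (5).

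*Case (b).* Let $z=\zeta$, and let $\mathcal K$ be the set of its segments. Let $b_p$ be the infimum over $\mathcal X$ of the average cost on segment $p$. For $w\in\mathcal K$, choose a segment $p'$ on which $w$ occurs, and let $\alpha(w)$ minimize $\Phi_{p'}$ over $\mathcal A$. Under the hypothesis of (5), Assumption 2 gives $|\Phi_p-\Phi_{p'}|\le2\varepsilon$ on $\mathcal A$. Also $\min_{\mathcal A}\Phi_p\le b_p+2\varepsilon$ by $(\ast)$. These two bounds give (5).

**Step 4: From codewords to words.** The set $\mathcal K$ is uniformly Lipschitz. Hence there is $\delta'>0$ such that two of its elements at root-mean-square distance at most $2\delta'$ are uniformly within $\delta/2$.

The quantities $L,\mathcal A,B,\delta'$ are now fixed. Since $h(z)=0$, there is a codebook of some length $mL$ whose distortion is below $\varepsilon\delta'^2/(2M)$ and whose rate $r$ satisfies $2B\sqrt{2|\mathcal A|Lr}\le\varepsilon$.

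Cut each codeword into $m$ pieces. If a piece is within root-mean-square distance $\delta'$ of some $w\in\mathcal K$, replace it by $\alpha(w)$ for one such $w$. Otherwise replace it by any letter. This defines a deterministic set $\mathcal E$ with $\ln|\mathcal E|\le r\tau$.

On block $k$, the best codeword is within root-mean-square distance $\delta'$ of $z$ on all but a fraction $d_k/\delta'^2$ of the segments. On the good segments (5) applies, and on the others $\Phi_p\le b_p+2M$. For the corresponding word, (4) is therefore at most

$$
\frac1m\sum_{i=0}^{m-1}b_{km+i}+11\varepsilon+\frac{2Md_k}{\delta'^2}.
$$

**Step 5: Supervision.** Apply Lemma 2 and then average over the plant and $x$. The expected long-run cost exceeds the benchmark by at most $12\varepsilon$. The controller does not depend on $\varepsilon$, so (a) follows.

In case (b), the average of the $b_p$ is at most the average cost of any input in $\mathcal X$. The difference in (b) is also nonnegative, so it tends to zero. ∎

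Taking $x=\theta^*$ and using (2) gives tracking of the global minimizer, with no convexity.

**Corollary 1.** *Under Assumption 3, if $h(\theta^*)=0$, the controller of Theorem 1 achieves $\mathbb E\langle|\theta-\theta^*|^2\rangle_T\to0$.*

Only the minimizer needs zero entropy. The shape of the map and its minimum value may vary chaotically.

## V. Zero-Entropy Criterion

For stationary environments, the time average in Corollary 1 can be removed, and the condition becomes necessary.

**Theorem 2.** *There is a controller $\Sigma$, depending only on $\mathcal U$ and $V$ and with input in $\mathcal X$, for which the following holds. Let Assumption 3 hold with $\zeta$ stationary and $y^*$ a deterministic constant. Then these statements are equivalent:*

1. *$h(\theta^*)=0$.*
2. *Under $\Sigma$, $\mathbb E|\theta(t)-\theta^*(t)|^2\to0$ as $t\to\infty$.*
3. *Some controller with values in $\mathcal U$ achieves $\liminf_{T\to\infty}\mathbb E\langle|\theta-\theta^*|^2\rangle_T=0$. It may move arbitrarily fast and may know $J$, $\sigma$ and the law of $\zeta$.*

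*The implication $1\Rightarrow2$ does not require $y^*$ to be constant.*

*Proof.* The implication $2\Rightarrow3$ is immediate. Step 1 proves $1\Rightarrow2$, and Steps 2 and 3 prove $3\Rightarrow1$.

**Step 1: Random restarts.** Let $\Xi$ be uniform on $[0,1]$. The controller $\Sigma$ begins at rest at $\theta_0$. At each time $2^{k+\Xi}$, $k\ge0$, it abandons its current action, returns to $\theta_0$ in time $\ell_0$, and starts a fresh copy of the controller of Theorem 1.

Let $e(s)$ be the mean-square error of that controller at time $s\ge0$, and set $e(s)=\operatorname{diam}(\mathcal U)^2$ for $s<0$. For $t\ge2$, the last restart before $t$ lies in $(t/2,t]$ and has density at most $2/(t\ln2)$. By stationarity and Corollary 1,

$$
\mathbb E|\theta(t)-\theta^*(t)|^2\le\frac2{t\ln2}\int_{-\ell_0}^{t/2}e(s)\,ds\to0 .
$$

**Step 2: Accurate tracking yields little information.** Subtracting $y^*t$ from $Y$, we may assume $y^*=0$. Fix $\varepsilon\in(0,1)$. By statement 3 and (2), there is an integer $T\ge\varepsilon^{-2}$ with

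$$
\mathbb E\langle|\theta-\theta^*|^2\rangle_T\le\varepsilon,\qquad\mathbb E\langle y^2\rangle_T\le2\sigma^2\varepsilon^2 .
$$

By (1) and (3), $\mathbb E\ln\Lambda_T\le\varepsilon^2T$. The negative part of $\ln\Lambda_T$ has mean $\mathbb E_{\mathbb Q}[\Lambda_T(-\ln\Lambda_T)_+]\le1$. Markov's inequality thus gives $\mathbb P(\ln\Lambda_T>\varepsilon T)\le2\varepsilon$.

Define the events

$$
F=\{\langle|\theta-\theta^*|^2\rangle_T\le\sqrt\varepsilon\},\qquad G=F\cap\{\ln\Lambda_T\le\varepsilon T\}.
$$

Then $\mathbb P(G^c)\le3\sqrt\varepsilon$. The signal $\zeta$ has the same law under $\mathbb P$ and $\mathbb Q$. Outside a set of $\zeta$ of probability at most $6\sqrt\varepsilon$, we therefore have

$$
\mathbb Q(F\mid\zeta)\ge e^{-\varepsilon T}\,\mathbb P(G\mid\zeta)\ge\tfrac12e^{-\varepsilon T}. \tag{6}
$$

**Step 3: The controller generates a codebook.** Under $\mathbb Q$, the controller is driven by pure noise, so $\theta$ is independent of $\zeta$. Draw $\lceil e^{2\varepsilon T}\rceil$ independent paths from the $\mathbb Q$-law of $\theta|_{[0,T]}$.

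When (6) holds, the probability that none of them is within mean-square distance $\sqrt\varepsilon$ of $\theta^*$ is at most $\exp(-e^{\varepsilon T}/2)$. Since $\varepsilon T\ge1/\varepsilon$, some realization of the draw is a codebook of rate at most $3\varepsilon$ with

$$
\mathbb E\,d_0\le\sqrt\varepsilon+\operatorname{diam}(\mathcal U)^2\big(6\sqrt\varepsilon+\exp(-e^{1/\varepsilon}/2)\big).
$$

By stationarity, every block obeys this bound. Letting $\varepsilon\to0$ gives $h(\theta^*)=0$. ∎

The condition on $y^*$ prevents the minimum value from carrying information about $\theta^*$ at no cost.

## VI. Entropy-Optimal ES Design

We now allow positive entropy and study the excess cost $\mathcal L(T)=\mathbb E\langle y-y^*\rangle_T$. The input is no longer speed-limited, and the probing frequency may grow, as in [1].

**Theorem 3.** *There is a controller, depending only on $n$, such that for every $\sigma>0$, every map satisfying Assumption 4, and every $\varepsilon>0$,*

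$$
\limsup_{T\to\infty}\mathcal L(T)\le\tfrac12\chi|H|\varepsilon+\sigma\sqrt{2n\chi R_{\theta^*}(\varepsilon)} . \tag{7}
$$

*In particular, $\limsup_{T\to\infty}\mathcal L(T)\le\sigma\sqrt{2n\chi\,h(\theta^*)}$.*

*Proof.* We construct the routines and bound the cost of one block.

**Step 1: The routines.** A routine is specified by an invertible rational matrix $P$, a codebook $\mathcal C$ of rational step functions of length $\tau$, rational numbers $a,\eta>0$, and a hold time $\Delta$ with $1/\Delta\in\mathbb N$. It works in the coordinates $P^{-1}\theta$, which we again call $\theta$.

Start with weights $w_c=1/|\mathcal C|$. On each interval of length $\Delta$, draw $u$ uniformly from the unit sphere and apply

$$
\theta(t)=\hat\theta(t)+au,\qquad\hat\theta(t)=\frac{\sum_cw_c\,c(t)}{\sum_cw_c}. \tag{8}
$$

Put $v_c=c-\hat\theta$. At the end of the interval, update

$$
w_c\leftarrow w_c\exp\Big(-\frac{\eta n}a\int u^\top v_c\,dY-\frac\eta2q_c\Big),\qquad q_c=\int|v_c|^2dt, \tag{9}
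$$

where the integrals are over that interval. The controller is the supervisor of this countable family.

Fix $\chi'>\chi$. A rational approximation of a suitable multiple of $H^{-1/2}$ gives a matrix $P$ for which $I\preceq\nabla^2J\preceq\chi'I$ in the new coordinates. Use this $P$ and condition on the map.

**Step 2: The total weight is a supermartingale.** Put $s^2=n\sigma^2/a^2$ and take $\eta<1/s^2$. Let $D$ bound $|v_c|$ and let $M'$ bound $|y|$ during the routine. Both can be chosen independently of $\Delta$. Set $G=n(M'/a+D/2)$, and take $\Delta$ so small that

$$
\eta GD\Delta\le1,\qquad2\eta G^2\Delta\le1-\eta s^2 .
$$

Given the past and $u$, the noise in (9) is Gaussian. The multiplier in (9) thus has conditional mean $e^{Z_c}$, where

$$
Z_c=-\eta B_c+\frac{\eta^2s^2n}2\int(u^\top v_c)^2dt-\frac\eta2q_c,\qquad B_c=\frac na\int u^\top v_c\,J(\hat\theta+au,t)\,dt .
$$

Cauchy–Schwarz and $q_c\le D^2\Delta$ give $|Z_c|\le\eta G\sqrt{\Delta q_c}\le1$. Using $e^Z\le1+Z+Z^2$ and $\mathbb E\,uu^\top=I/n$, we obtain

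$$
\mathbb E_ue^{Z_c}\le1-\eta\,\mathbb E_uB_c-\frac\eta2(1-\eta s^2)q_c+\eta^2G^2\Delta q_c\le1-\eta\,\mathbb E_uB_c .
$$

By (8), $\sum_cw_cv_c=0$, and hence $\sum_cw_cB_c=0$. The expected total weight therefore never exceeds $1$. Jensen's inequality gives $\mathbb E\ln w_c\le0$ at the end of the block, that is,

$$
\mathbb E\sum_{\text{intervals}}\Big(-B_c-\frac{q_c}2\Big)\le\frac{\ln|\mathcal C|}\eta\qquad\text{for every }c\in\mathcal C. \tag{10}
$$

**Step 3: Cost of estimation and probing.** Let $J_a(\theta,t)$ be the mean of $J(\cdot,t)$ over the ball of radius $a$ about $\theta$. The divergence theorem gives $\mathbb E_uB_c=\int v_c^\top\nabla J_a(\hat\theta,t)\,dt$, as in [18]. Since $\nabla^2J_a\succeq I$, (10) implies

$$
\mathbb E\int_{\text{block}}\big(J_a(\hat\theta,t)-J_a(c,t)\big)dt\le\frac{\ln|\mathcal C|}\eta. \tag{11}
$$

The function $\frac{\chi'}2|\theta|^2-J$ is convex. Its mean over a sphere is thus at least its mean over the enclosed ball, which is at least its value at the center. It follows that

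$$
\mathbb E_uJ(\hat\theta+au,t)-J_a(\hat\theta,t)\le\frac{\chi'a^2}{n+2},\qquad J_a(c,t)-J(c,t)\le\frac{\chi'a^2n}{2(n+2)} .
$$

Add these bounds to (11), and let $r$ be the rate of $\mathcal C$. The expected average cost of the block exceeds the average cost of any codeword by at most

$$
\frac{\chi'a^2}2+\frac r\eta .
$$

**Step 4: Supervision and tuning.** In the original coordinates, $J(c,t)-y^*\le\frac12\chi|H||c-\theta^*|^2$. The cost grows at most quadratically in $\theta$, so Lemma 2 applies. For any rational codebook of rate $r$ whose distortion in the original coordinates is below $\varepsilon$, we obtain

$$
\limsup_{T\to\infty}\mathcal L(T)\le\frac12\chi|H|\varepsilon+\frac{\chi'a^2}2+\frac r\eta .
$$

The left side does not depend on the parameters. Let $1/\eta\downarrow n\sigma^2/a^2$, $\chi'\downarrow\chi$ and $r\to R_{\theta^*}(\varepsilon)$. Taking the infimum over $a$ gives (7). ∎

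## VII. Matching Lower Bound

For quadratic maps we have $\chi=1$. The next theorem shows that the constant in Theorem 3 is then optimal.

**Theorem 4.** *For every $n\ge1$, $\sigma,h>0$ and $\varepsilon\in(0,1)$, there is a random map*

$$
J(\theta,t)=y^*(t)+\tfrac12|\theta-\theta^*(t)|^2
$$

*such that $\theta^*$, $y^*$ and each of their derivatives are bounded, $h(\theta^*)\le h$, and every controller satisfies*

$$
\mathcal L(T)\ge(1-\varepsilon)\,\sigma\sqrt{2nh}\qquad\text{for all }T\ge1 .
$$

*Consequently, let $\mathcal Q_h$ be the class of possibly random maps $y^*(t)+\frac12(\theta-\theta^*(t))^\top H(\theta-\theta^*(t))$ with constant $H\succ0$, bounded $\theta^*$ and $y^*$, and $h(\theta^*)\le h$. Then*

$$
\inf_{\text{controllers}}\ \sup_{\mathcal Q_h}\ \limsup_{T\to\infty}\mathcal L(T)=\sigma\sqrt{2nh}. \tag{12}
$$

*Proof.* Put $\lambda=h/n$ and $\ell=(\ln2)/\lambda$. Let $\gamma\in(0,1)$, to be chosen at the end. Fix a $C^1$ function $\varphi:[-1,1]\to[0,1]$ with $\varphi(\pm1)=0$ and mean at least $1-\gamma$. Take $\Gamma\ge4\sqrt n\max|\varphi'|/\gamma$.

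**Step 1: A chaotic minimizer.** Let $\rho\ge0$ be smooth and supported in $(0,\ell)$, with $\int e^{-\lambda s}\rho(s)ds=\frac12$. Let $\xi_0,\xi_1,\dots$ be independent and uniform on $\{-1,1\}^n$. Define

$$
\theta^*(t)=\Gamma\int_t^\infty e^{-\lambda(s-t)}\sum_{k\ge0}\xi_k\,\rho(s-k\ell)\,ds .
$$

This signal and each of its derivatives are bounded. Let $K$ bound both $|\theta^*|$ and $|\dot\theta^*|$.

Up to any fixed accuracy, a window of length $\tau$ is determined by $\tau/\ell+O(1)$ of the vectors $\xi_k$ and by one of finitely many quantized phases modulo $\ell$. Hence $h(\theta^*)\le n(\ln2)/\ell=h$.

The vector $z=\theta^*(k\ell)=\Gamma\sum_{j\ge0}2^{-j-1}\xi_{k+j}$ is uniform on $[-\Gamma,\Gamma]^n$ and independent of $\xi_0,\dots,\xi_{k-1}$. For $s\le k\ell$,

$$
\theta^*(s)=e^{-\lambda(k\ell-s)}z+(\text{a function of }s,\xi_0,\dots,\xi_{k-1}). \tag{13}
$$

**Step 2: A drifting minimum value.** Choose

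$$
\delta=\frac{\gamma^2}{6K^2},\qquad B=\frac{2\sqrt n\,\pi K}{\gamma(1-e^{-\lambda\delta})}.
$$

Let $\psi\ge0$ be smooth and supported in $(0,2)$, with $\sum_{j\in\mathbb Z}\psi(\cdot-j)=1$. Let $\beta_j$, $j\ge-1$, be independent of each other and of the $\xi_k$, with density $f(\beta)=B^{-1}\cos^2(\pi\beta/(2B))$ on $[-B,B]$. Then $\mathbb E[(f'/f)(\beta_j)^2]=\pi^2/B^2$. Set

$$
b(t)=\sum_{j\ge-1}\beta_je^{\lambda(t-j\delta)}\psi(t/\delta-j),\qquad y^*=b-\tfrac12|\theta^*|^2 .
$$

The signal $y^*$ and each of its derivatives are bounded, and

$$
y=\tfrac12|\theta|^2-\theta^\top\theta^*+b. \tag{14}
$$

**Step 3: Probing and estimation errors.** Fix a controller. Let $m(t)$ be the conditional mean of $\theta^*(t)$ given the seed and $Y|_{[0,t]}$. Put

$$
A(t)=\mathbb E|\theta(t)-m(t)|^2,\qquad D(t)=\mathbb E|\theta^*(t)-m(t)|^2 .
$$

By orthogonality, $\mathcal L(T)=\frac12(\langle A\rangle_T+\langle D\rangle_T)$.

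For $s<s'$, the tower property gives

$$
\mathbb E\big[m(s)^\top(m(s')-m(s))\big]=\mathbb E\big[m(s)^\top(\theta^*(s')-\theta^*(s))\big],
$$

whose modulus is at most $K^2(s'-s)$. With $\mu(s)=\mathbb E|m(s)|^2+2K^2s$, it follows that $\mathbb E|m(s')-m(s)|^2\le\mu(s')-\mu(s)$. In particular, $\mu$ is nondecreasing.

Define the adapted process $\bar m(s)=\sum_{j\ge-1}\psi(s/\delta-j)\,m((j\delta)_+)$. By convexity, $\mathbb E|m(s)-\bar m(s)|^2\le\mu(s)-\mu((s-2\delta)_+)$. For $T\ge1$, the average of the right side over $[0,T]$ is at most $2\delta\mu(T)/T\le6\delta K^2=\gamma^2$. Thus $\bar A(s)=\mathbb E|\theta(s)-\bar m(s)|^2$ satisfies

$$
\langle\bar A\rangle_T^{1/2}\le\langle A\rangle_T^{1/2}+\gamma. \tag{15}
$$

**Step 4: An information inequality.** Fix $t>0$. Choose $k$ with $(k-1)\ell<t\le k\ell$, and let $z=\theta^*(k\ell)$.

Hold the seed, $Y|_{[0,t]}$ and $\xi_0,\dots,\xi_{k-1}$ fixed. By (3), (13) and (14), $\ln\Lambda_t$ is a quadratic polynomial in $z$ and in the finitely many $\beta_j$ with $j\delta<t$. For each coordinate $i$, consider the derivative

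$$
\mathcal D_i=e^{\lambda(k\ell-t)}\frac\partial{\partial z_i}+\sum_{j\delta<t}v_{ij}\frac\partial{\partial\beta_j},\qquad v_{ij}=e^{-\lambda(t-j\delta)}\,m_i((j\delta)_+).
$$

Its coefficients depend only on the variables held fixed. It moves the minimizer and shifts the minimum value so as to conceal the move. Indeed, $\mathcal D_i\theta_i^*(t)=1$, while for $s\le t$,

$$
\mathcal D_iy(s)=-e^{-\lambda(t-s)}\big(\theta_i(s)-\bar m_i(s)\big).
$$

Each $v_{ij}$ is known at time $(j\delta)_+$, before which its integrand vanishes. It may therefore be moved inside the stochastic integral, giving

$$
\mathcal D_i\ln\Lambda_t=-\frac1\sigma\int_0^te^{-\lambda(t-s)}\big(\theta_i-\bar m_i\big)\,dW. \tag{16}
$$

Apply $\mathcal D_i$ to the product $(m_i(t)-\theta_i^*(t))\,\varphi(z_i/\Gamma)\,\Lambda_t\prod_jf(\beta_j)$ and integrate over $(z,\beta)$. The integral is zero, because $\varphi$ and $f$ vanish at the endpoints. Averaging over the fixed variables under $\mathbb Q$ gives, in terms of the closed-loop law,

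$$
1-\gamma\le\mathbb E\,\varphi=\mathbb E\big[(m_i(t)-\theta_i^*(t))\,(\varphi\,\mathcal D_i\ln\Lambda_t+r_i)\big], \tag{17}
$$

where $r_i=\mathcal D_i\varphi+\varphi\sum_jv_{ij}(f'/f)(\beta_j)$. By the choices of $\Gamma$ and $B$,

$$
(\mathbb E\,r_i^2)^{1/2}\le\frac{2\max|\varphi'|}\Gamma+\frac{\pi K}{B(1-e^{-\lambda\delta})}\le\frac\gamma{\sqrt n}.
$$

Sum (17) over $i$. Cauchy–Schwarz, Minkowski's inequality and the Itô isometry for (16) yield

$$
n(1-\gamma)\le D(t)^{1/2}\Big[\frac1\sigma\Big(\int_0^te^{-2\lambda(t-s)}\bar A(s)\,ds\Big)^{1/2}+\gamma\Big]. \tag{18}
$$

**Step 5: Time averaging.** The integral in (18) has average at most $\langle\bar A\rangle_T/(2\lambda)$ over $[0,T]$. By Cauchy–Schwarz and (15),

$$
n(1-\gamma)\le\langle D\rangle_T^{1/2}\Big[\frac{\langle A\rangle_T^{1/2}+\gamma}{\sigma\sqrt{2\lambda}}+\gamma\Big]\le\frac{\mathcal L(T)}{\sigma\sqrt{2\lambda}}+\gamma\Big(1+\frac1{\sigma\sqrt{2\lambda}}\Big)\sqrt{2\mathcal L(T)} .
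$$

For $\gamma$ small enough in terms of $n,\sigma,h,\varepsilon$, this forces

$$
\mathcal L(T)\ge(1-\varepsilon)\,n\sigma\sqrt{2\lambda}=(1-\varepsilon)\,\sigma\sqrt{2nh}.
$$

Together with Theorem 3 for $\chi=1$, this proves (12). ∎

**Remark 1.** Every realization of this map satisfies Assumptions 1–3 of [1], with $\zeta=(\theta^*,y^*)$. Hence no schedule of gains and frequencies gives perfect tracking in mean square for this random map at any noise level $\sigma>0$.

## VIII. Conclusion

In white measurement noise, perfect tracking is governed by the entropy rate of the optimum. A single speed-limited controller matches every admissible zero-entropy input through unknown fading-memory dynamics. For stationary static problems with constant optimal value, zero entropy is also necessary. For quadratic maps with drifting optimal value, the minimax excess cost is $\sigma\sqrt{2nh}$.

The supervisor has growing memory and is not intended for implementation, although the law (8)–(9) is explicit once a codebook is given. We do not determine the optimal constant for $\chi>1$ or for a known optimal value.

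## Appendix

### A. Additional Lemmas

By inserting copies of a trivial routine of length one, any countable list of routines can be arranged so that the $i$th routine has length $\tau_i\le i$. In Section VI we also arrange that its input is bounded by $i$, which gives the bound on $y$ required below.

**Lemma 2.** *For such a list there is a controller, which runs the routines back to back, with the following property. Consider a deterministic plant for which $|y|\le Mj^2$ as long as only the first $j$ routines have been used. Suppose that, whatever ran before, routine $i$ on $[k\tau_i,(k+1)\tau_i]$ has conditional expected integrated cost at most $g_k$, where $|g_k|\le G$. Then*

$$
\mathbb E\int_0^Ty\,dt\le\sum_{k<T/\tau_i}g_k+o(T),
$$

*and the term $o(T)$ depends only on $M,G,\sigma,i$.*

*Proof.* Put $E_j=(j!)^{11}$. Stage $1$ is $[0,E_3)$, and stage $j\ge2$ is $[E_{j+1},E_{j+2})$. Divide stage $j$ into epochs of length $E_j$, and each epoch into $(j!)^{10}$ rounds of length $j!$.

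In each round, select one of the first $j$ routines and repeat it until the round ends. Its blocks are correctly aligned, because its length divides $j!$. The loss of a round is the increment of $Y$, divided by $j!$ and clipped to $[-j^3,j^3]$. Selection is by Exp4 with the $j$ constant words, restarted in each epoch.

Let $j\ge\max(i,M)$. The loss differs from the average cost of the round by at most $\sigma/\sqrt{j!}$ in mean. By Lemma 1, the expected integrated cost of an epoch exceeds the sum of its $g_k$ by at most

$$
E_j\Big(\frac{2\sigma}{\sqrt{j!}}+2j^3\sqrt{2j^{-9}\ln j}\Big),
$$

and the bracket tends to zero as $j\to\infty$.

The earlier stages contribute a constant. If $T$ lies in stage $j\ge2$, the unfinished epoch contributes at most $(Mj^2+G)E_j\le(Mj^2+G)T/(j+1)^{11}$. Summing these contributions proves the lemma. ∎

**Lemma 3.** *Let $x$ be stationary, bounded and uniformly Lipschitz. Then $h(x)=0$ if and only if the stationary sequence $X_k=x(k+\cdot)|_{[0,1]}$ has zero Kolmogorov–Sinai entropy.*

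*Proof.* This is a standard source-coding argument. The $X_k$ lie in a compact set $\mathcal K\subset L^2[0,1]$. Take successively finer finite partitions of $\mathcal K$, with mesh tending to zero and with cell boundaries of probability zero. The Kolmogorov–Sinai entropy is the supremum of the entropy rates of the resulting label sequences.

Suppose these rates vanish. Fix a partition and $\varepsilon>0$. Markov's inequality, applied to minus the logarithm of the word probability, shows that a set of at most $e^{\varepsilon\tau}$ label words of length $\tau$ has probability tending to one. Replacing labels by points of their cells gives codebooks of rate at most $\varepsilon$. Their distortion is at most the squared mesh plus $o(1)$. Thus $h(x)=0$.

Conversely, let $h(x)=0$ and fix a partition with $q$ cells. Given a codebook of rate $r$, estimate each label in the first block by the label of a point of $\mathcal K$ nearest to the corresponding unit piece of the best codeword. Because the boundaries have probability zero, the average error probability $p$ tends to zero with the distortion. By Fano's inequality, the entropy rate of the labels is at most

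$$
r-p\ln p-(1-p)\ln(1-p)+p\ln q .
$$

Both $r$ and $p$ can be made arbitrarily small, so this entropy rate is zero. ∎

## References

[1] C. T. Yilmaz, M. Diagne, M. Krstic, "Perfect tracking of time-varying optimum by extremum seeking," arXiv:2402.14178, 2024.

[2] C. T. Yilmaz, M. Diagne, M. Krstic, "Asymptotic, exponential, and prescribed-time unbiasing in seeking of time-varying extrema," arXiv:2403.16294, 2024.

[3] M. Krstić, H.-H. Wang, "Stability of extremum seeking feedback for general nonlinear dynamic systems," *Automatica*, 2000.

[4] M. Krstić, "Performance improvement and limitations in extremum seeking control," *Systems & Control Letters*, 2000.

[5] G. Bianchin, B. Van Scoy, "The internal model principle of time-varying optimization," arXiv:2407.08037, 2024.

[6] M. Haring, N. van de Wouw, D. Nešić, "Extremum-seeking control for nonlinear systems with periodic steady-state outputs," *Automatica*, 2013.

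[7] L. Hazeleger, M. Haring, N. van de Wouw, "Extremum-seeking control for optimization of time-varying steady-state responses of nonlinear systems," *Automatica*, 2020.

[8] V. Grushkovskaya, H.-B. Dürr, C. Ebenbauer, A. Zuyev, "Extremum seeking for time-varying functions using Lie bracket approximations," *IFAC-PapersOnLine*, 2017.

[9] W. Wang, Y. Tan, Y. Pu, "Model-free output tracking of nonlinear systems via high-frequency dither," arXiv:2611.36968, 2026.

[10] O. Besbes, Y. Gur, A. Zeevi, "Non-stationary stochastic optimization," *Operations Research*, 2015.

[11] S. Min, D. Russo, "An information-theoretic analysis of nonstationary bandit learning," arXiv:2302.04452, 2023.

[12] A. Bardou, P. Thiran, "Asymptotic performance of time-varying Bayesian optimization," arXiv:2505.13012, 2025.

[13] H. Furstenberg, "Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation," *Mathematical Systems Theory*, 1967.

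[14] P. Auer, N. Cesa-Bianchi, Y. Freund, R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM Journal on Computing*, 2002.

[15] S. Bubeck, N. Cesa-Bianchi, "Regret analysis of stochastic and nonstochastic multi-armed bandit problems," *Foundations and Trends in Machine Learning*, 2012.

[16] R. Arora, O. Dekel, A. Tewari, "Online bandit learning against an adaptive adversary: from regret to policy regret," *ICML*, 2012.

[17] W. C. Cheung, D. Simchi-Levi, R. Zhu, "Learning to optimize under non-stationarity," *AISTATS*, 2019.

[18] A. D. Flaxman, A. T. Kalai, H. B. McMahan, "Online convex optimization in the bandit setting: gradient descent without a gradient," *SODA*, 2005.

[19] T. van Erven, W. M. Koolen, "MetaGrad: multiple learning rates in online learning," *NeurIPS*, 2016.

[20] R. D. Gill, B. Y. Levit, "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound," *Bernoulli*, 1995.

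[21] N. J. Corron, R. M. Cooper, J. N. Blakely, "Analytically solvable chaotic oscillator based on a first-order filter," *Chaos*, 2016.

[22] J. Ziv, "Distortion-rate theory for individual sequences," *IEEE Transactions on Information Theory*, 1980.

[23] S. Boyd, L. O. Chua, "Fading memory and the problem of approximating nonlinear operators with Volterra series," *IEEE Transactions on Circuits and Systems*, 1985.
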